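# Optimal outer iterations for preconditioned block systems from PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies block systems whose blocks are linear combinations of Hermitian matrices that need not commute, such as hp-FEM optimality systems. One preconditioner is given. All that is known about the matrices is a finite list of spectral inequalities, which bound them in terms of the preconditioner. We ask for the best worst-case convergence factor among all methods that alternate matrix products with applications of the preconditioner, where one step may treat several vectors. This factor is determined by a semidefinite program whose size does not depend on the number of unknowns, and stationary short recurrences come arbitrarily close to it. For elliptic optimality systems and a preconditioner with condition number $\kappa$, the factor is $(R-1)/(R+1)$ with

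- $R=(1+\sqrt2)\sqrt\kappa$ for distributed control and observation, if the sum of the mass matrix and the scaled stiffness matrix is preconditioned, and
- $R=(\lambda+\sqrt{1+\lambda^2})\sqrt\kappa$ for different control and observation regions, if the stiffness matrix $K$ is preconditioned and both scaled mass matrices are bounded by $\lambda K$.

Explicit iterations attain both values.

## 1 Introduction

Our starting point is the control problem
$$
\min_{y,u}\ \frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\alpha2\|u\|_{L_2(\Omega)}^2
\quad\text{subject to}\quad
\mathfrak a(y,v)=\langle u+f,v\rangle_\Omega\quad\forall v\in H^1_{\Gamma_{\mathcal D}}(\Omega),\tag{1}
$$
where $\mathfrak a$ is symmetric and elliptic. Finite elements turn it into a saddle point system built from a mass matrix $M_N$ and a stiffness matrix $K_N$. For hp-FEM, Beuchler and Hofer [4] derive from Pavarino's decomposition [11] a Schwarz preconditioner $C$ with
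$$
\mu C\le Y\le LC,\qquad \kappa:=L/\mu,\tag{2}
$$
for $Y=M_N+\sqrt\alpha K_N$. They insert it into MINRES and into the CG method of Schöberl and Zulehner [14]. The latter takes 19 iterations with exact solves, but about 200 with the Schwarz preconditioners [4, Table 2]. How much of such a loss is unavoidable? More precisely, what is the fastest outer iteration if inequalities like (2) are all that is known?

For a single matrix $Y$, the Chebyshev iteration is the classical answer. For optimality systems, many particular methods have been analyzed. Examples are block diagonal preconditioners [8, 17], the PMHSS iteration [3], and preconditioners of PRESB type [1, 2]. Their sharp constants refer to exact solves with $Y$. Inner Chebyshev iterations as in [15] give the order $\sqrt\kappa$ in the inexact case, but leave the best constant open. The difficulty is that the preconditioned mass and stiffness matrices do not commute.

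This paper answers the question for all block systems and all lists of inequalities that satisfy Assumption 2.1. The optimal worst-case factor is characterized by a small semidefinite program (Theorem 3.6). If it is written as $(R_*-1)/(R_*+1)$, then replacing exact solves by a preconditioner with (2) multiplies $R_*$ by at least $\sqrt\kappa$ (Theorem 4.1). The loss can be larger. It is exactly $\sqrt\kappa$ for (1) and for problems with different control and observation regions (Theorem 4.4). We are not aware of these results in the literature. The lower bounds concern the worst matrices allowed by the inequalities, and a particular finite element problem may be easier.

Several known ideas enter. Our iteration is a matrix-weighted form of the scheme of Eyre and Milton [7] for composite materials. Here the slack matrices of the inequalities, such as $Y-\mu C$, take the place of the material phases. Tridiagonal worst-case examples are standard in complexity theory [10]. Our scalar examples correspond to the extremal ellipses of pluripotential theory [5]. Convex formulations of robust synthesis appear in [12], and semidefinite programs are used to analyze and design gradient methods in [9, 13]. For one positive definite matrix, the optimal factor is derived from two-point Nevanlinna–Pick interpolation in [16].

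Section 2 fixes the systems and the class of methods. Section 3 contains the general characterization, and Section 4 applies it to optimality systems. Section 5 compares the result with Krylov methods.

In what follows, $A\le B$ means that $B-A$ is positive semidefinite, and $\operatorname{Re}A=(A+A^*)/2$. On $\mathbb C^k\otimes\mathbb C^N$, coefficient matrices of order $k$ act on the first factor and matrices of order $N$ on the second. Identity factors are omitted. We set
$$
\rho(R)=\frac{R-1}{R+1},\qquad \rho(\infty)=1 .
$$

## 2 Setting of the problem

### 2.1 The optimality systems

If state, control and adjoint state use the same finite element space, (1) leads to
$$
M_Ny+K_Nq=f_1,\qquad \alpha M_Nu-M_Nq=0,\qquad K_Ny-M_Nu=f_2,
$$
see [4, (9)]. Thus $u=q/\alpha$. With $M=M_N$, $K=\sqrt\alpha K_N$ and $z=y-iq/\sqrt\alpha$, one obtains
$$
(M+iK)z=f_1+i\sqrt\alpha f_2,\qquad M\ge0,\quad K\ge0,\quad Y:=M+K.\tag{I}
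$$

Next, let observation and control act on different sets, with mass matrices $M_o\le c_oK_N$ and $M_c\le c_cK_N$. An example is boundary control with distributed observation, cf. [4, Remark 2.6]. Elimination of the control gives $M_oy+K_Nq=f_1$ and $K_Ny-\alpha^{-1}M_cq=f_2$. Put $t=\sqrt{\alpha c_o/c_c}$, $M_1=M_o/t$, $M_2=tM_c/\alpha$ and $\lambda=\sqrt{c_oc_c/\alpha}$. Then
$$
\begin{bmatrix}M_1&Y\\ Y&-M_2\end{bmatrix}
\begin{bmatrix}y\\ q/t\end{bmatrix}
=\begin{bmatrix}f_1/t\\ f_2\end{bmatrix},
\qquad 0\le M_1,M_2\le\lambda Y,\quad Y:=K_N.\tag{II}
$$
In both cases, a preconditioner $C$ with (2) is given.

### 2.2 Block systems and iterative methods

Let $E_0,\dots,E_m\in\mathbb C^{k\times k}$ and $E(x)=\sum_iE_ix_i$. Let $g_1,\dots,g_J$ be real linear forms in $x=(x_0,\dots,x_m)$. A tuple $X=(X_0,\dots,X_m)$ of Hermitian matrices of any order $N$ is called *admissible* if
$$
C:=X_0>0,\qquad A_j:=g_j(X)\ge0\quad(j=1,\dots,J).
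$$
We consider the system
$$
\mathcal Az=f,\qquad \mathcal A=\sum_{i=0}^mE_i\otimes X_i.\tag{3}
$$

**Assumption 2.1.** *There is an admissible tuple. The $g_j$ span the space of linear forms, and $x_0=\sum_jt_jg_j(x)$ for some numbers $t_j>0$.*

In particular, every $X_i$ is bounded in terms of $C$.

Let $\mathcal V_n\subset\mathbb C^N$ be the span of all vectors
$$
C^{-1}X_{i_1}C^{-1}X_{i_2}\cdots C^{-1}X_{i_l}C^{-1}f_\nu,\qquad 0\le l\le n-1,
$$
where $f_\nu$ runs through the $k$ blocks of $f$. A *method with $n$ steps* returns an element of $\mathbb C^k\otimes\mathcal V_n$. Its coefficients may be chosen adaptively, and a step may apply $C^{-1}$ to any number of vectors. This covers Krylov methods with block preconditioners built from $C$, Uzawa methods and nested iterations, all started from zero. No such method has a smaller worst-case error than
$$
\varepsilon_n=\sup_{X\text{ admissible}}\ \sup_{z\ne0}\ \min_{v\in\mathbb C^k\otimes\mathcal V_n}\frac{\|z-v\|_C}{\|z\|_C},\qquad f=\mathcal Az .
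$$

## 3 The optimal solver for block systems

In this section, Assumption 2.1 holds. For $R>1$, let
$$
a=\tfrac12(R+R^{-1}),\qquad b=\tfrac12(R-R^{-1}).
$$
Then $a^2-b^2=1$ and $\rho(R)^2=(a-1)/(a+1)$.

### 3.1 The iteration

**Definition 3.1.** A *certificate at level $R$* consists of $k\times k$ matrices $S$, $Q_j$, $D_j>0$, $D$ and $H=-H^*$ such that
$$
\sum_jg_j(x)D_j=x_0D,\qquad \sum_jg_j(x)Q_j+x_0H=SE(x)\qquad\text{for all }x,\tag{4}
$$
$$
\Lambda_j:=\begin{bmatrix}bD_j&(Q_j-aD_j)^*\\ Q_j-aD_j&bD_j\end{bmatrix}\ge0\qquad(j=1,\dots,J).\tag{5}
$$

For fixed $R$, this is a semidefinite feasibility problem with $J$ blocks of order $2k$. In terms of $\eta_j=D_j^{-1/2}Q_jD_j^{-1/2}$, condition (5) is equivalent to each of
$$
\|\eta_j-aI\|\le b,\qquad\quad I+\eta_j^*\eta_j\le 2a\operatorname{Re}\eta_j.\tag{6}
$$
Hence $\operatorname{Re}Q_j>0$. Moreover $D>0$, because $D\otimes C=\sum_jD_j\otimes A_j$ and $C=\sum_jt_jA_j$.

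A certificate defines the following iteration. Starting from $w_j^0=0$, compute
$$
\begin{aligned}
z^{n+1}&=(D+H)^{-1}C^{-1}\Big(Sf+\sum_jA_jw_j^n\Big),\\
w_j^{n+1}&=\Omega_j\,(2D_jz^{n+1}-w_j^n),\qquad \Omega_j=(D_j-Q_j)(D_j+Q_j)^{-1}.
\end{aligned}\tag{7}
$$
When the $A_j$ are expanded in the $X_i$, the terms with $X_0$ cancel against $C^{-1}$. A step therefore applies each of $C^{-1},X_1,\dots,X_m$ to $k$ vectors. Products with $C$ are never needed.

**Lemma 3.2.** *Given a certificate at level $R$, the iterates (7) satisfy, for every admissible tuple and $n\ge1$,*
$$
\|z^n-z\|_{D\otimes C}\le(1+R)\,\rho(R)^n\,\|z\|_{D\otimes C}.
$$

*Proof.* By (4), the vectors $z$ and $w_j=(D_j-Q_j)z$ form a fixed point. The errors $\delta^n=z^n-z$ and $e_j^n=w_j^n-w_j$ satisfy
$$
(D+H)C\,\delta^{n+1}=\sum_jA_je_j^n,\qquad e_j^{n+1}=\Omega_j(2D_j\delta^{n+1}-e_j^n).\tag{8}
$$
On tuples, introduce the semidefinite product $(e,e')=\sum_j\langle D_j^{-1}A_je_j,e_j'\rangle$ with seminorm $|\cdot|$. Put $\hat\delta=(D_j\delta^{n+1})_j$. We test the first equation of (8) with $\delta^{n+1}$ and take real parts. Since $H$ is skew-Hermitian, this gives
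$$
|\hat\delta|^2=\|\delta^{n+1}\|^2_{D\otimes C}=\operatorname{Re}(e^n,\hat\delta).
$$
Consequently $\|\delta^{n+1}\|_{D\otimes C}\le|e^n|$ and $|2\hat\delta-e^n|=|e^n|$.

The second inequality in (6) is equivalent to $\|(I-\eta_j)v\|\le\rho(R)\|(I+\eta_j)v\|$ for all $v$. Thus
$$
\omega_j:=D_j^{-1/2}\Omega_jD_j^{1/2}=(I-\eta_j)(I+\eta_j)^{-1}
$$
has norm at most $\rho(R)$, and $|e^{n+1}|\le\rho(R)|e^n|$.

Finally, $\|I-\eta_j\|\le a-1+b=R-1$ yields $|e^0|\le(R-1)\|z\|_{D\otimes C}$. The claim follows from $R-1=(1+R)\rho(R)$. □

### 3.2 Lower bounds

**Definition 3.3.** An *obstruction at level $R\ge1$* is a tuple of square matrix polynomials $X_i(s)$ of degree at most two with these properties:

1. $X(s)$ is admissible for all $s\in i\mathbb R$.
2. $X_0(s)=(R^2-s^2)I$.
3. $\sum_iE_i\otimes X_i(1)$ is singular.

**Lemma 3.4.** *If there is an obstruction at level $R>1$, then $\varepsilon_n\ge\rho(R)^n$ for all $n\ge1$.*

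*Proof.* The substitution $\zeta=(R-s)/(R+s)$ maps the extended imaginary axis to the unit circle $\mathbb T$, and $s=1$ to $\rho=\rho(R)$. The functions
$$
\hat X_i(\zeta)=X_i(s)/(R^2-s^2)
$$
are combinations of $\zeta^{-1}$, $1$ and $\zeta$. They are admissible on $\mathbb T$, and $\hat X_0=I$. We first regard them as multiplication operators on vector-valued $L_2(\mathbb T)$.

Let $v_0\neq0$ lie in the kernel of $\sum_iE_i\otimes\hat X_i(\rho)$, and set
$$
z(\zeta)=\frac{\zeta}{\zeta-\rho}\,v_0 .
$$
Then $f=\mathcal Az$ has no pole at $0$ or $\rho$, so it is a polynomial. Hence $\zeta^{n-1}v$ is a polynomial for every $v\in\mathbb C^k\otimes\mathcal V_n$, and
$$
\zeta^{n-1}(z-v)=\frac{\rho^nv_0}{\zeta-\rho}+\text{a polynomial}.
$$
The first term has only negative Fourier modes, and its norm is $\rho^n\|z\|$. Therefore $\|z-v\|\ge\rho^n\|z\|$.

Evaluation at the $l$-th roots of unity gives admissible block diagonal matrices of finite order. As $l\to\infty$, the normalized discrete inner products converge to the $L_2$ product on the finite-dimensional space spanned by $z$ and $\mathbb C^k\otimes\mathcal V_n$. This proves the bound for the supremum $\varepsilon_n$. □

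### 3.3 The optimal convergence factor

The next lemma shows that the two constructions leave no gap.

**Lemma 3.5.** *If there is no certificate at level $R>1$, then there is an obstruction at level $R$, with matrices of order at most $k$.*

*Proof.* The proof has three parts.

1. **Separation.** Let the unknowns run through all solutions of (4), with $H$ skew-Hermitian and $D_j$ Hermitian but not necessarily definite. The tuples $(\Lambda_j)_j$ form a real linear space. It contains no positive definite tuple, since such a tuple would be a certificate. By the separation theorem, there are matrices
$$
\Gamma_j=\begin{bmatrix}\Gamma_j'&V_j\\ V_j^*&\Gamma_j''\end{bmatrix}\ge0,
$$
not all zero, such that $\sum_j\operatorname{tr}(\Gamma_j\Lambda_j)$ vanishes on this space. Put $\Sigma_j=(\Gamma_j'+\Gamma_j'')/2$. The two identities in (4) have no unknown in common. Hence all their solutions satisfy
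$$
\sum_j\operatorname{tr}\big((b\Sigma_j-a\operatorname{Re}V_j)D_j\big)=0,\qquad
\operatorname{Re}\sum_j\operatorname{tr}(V_jQ_j)=0.\tag{9}
$$

2. **Consequences of (9).** Suppose that $\sum_j\gamma_jg_j=0$ with real $\gamma_j$. We insert $Q_j=\gamma_jQ$ and $D_j=\gamma_jP$, where $Q$ is arbitrary and $P$ is Hermitian. This gives $\sum_j\gamma_jV_j=\sum_j\gamma_j\Sigma_j=0$. Thus there are linear maps $V$ and $\Sigma$ on the space of linear forms with $V(g_j)=V_j$ and $\Sigma(g_j)=\Sigma_j$.

   The second identity of (4) can be solved for the $Q_j$ for any $S$ and $H$. So (9) yields
$$
\operatorname{Re}\operatorname{tr}\Big(S\sum_iE_iV(x_i)-V(x_0)H\Big)=0
$$
for all $S$ and all skew-Hermitian $H$. In particular, $V(x_0)$ is Hermitian. Using also $D_j=t_jP$ in (9), we obtain
$$
\sum_iE_iV(x_i)=0,\qquad V(x_0)=\frac ba\,\Sigma_0,\quad\text{where }\Sigma_0:=\Sigma(x_0).\tag{10}
$$

3. **Construction.** For a linear form $g$, let
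$$
\pi_s(g)=(1-s^2)\Sigma(g)+\tfrac12(1+s)^2V(g)+\tfrac12(1-s)^2V(g)^* .
$$
For imaginary $s$ this matrix is Hermitian, and $\xi=(1+s)/(1-s)$ has modulus one. Then
$$
\pi_s(g_j)=\frac{1-s^2}{2}\begin{bmatrix}I\\ \xi I\end{bmatrix}^*\Gamma_j\begin{bmatrix}I\\ \xi I\end{bmatrix}\ge0 .
$$
Furthermore $\pi_1=2V$, and (10) gives $\pi_s(x_0)=(R^2-s^2)\Sigma_0/(aR)$.

   The matrix $\Sigma_0=\sum_jt_j\Sigma_j$ is positive semidefinite and nonzero. Its kernel is annihilated by all $\Gamma_j'$ and $\Gamma_j''$, hence by all $V_j$ and $V_j^*$. Choose a matrix $O$ of full column rank, with the same range as $\Sigma_0$, such that $O^*\Sigma_0O=aR\,I$. Define
$$
X_i(s)=\big(O^*\pi_s(x_i)O\big)^\top .
$$
Properties 1 and 2 of Definition 3.3 hold. For property 3, let $Z=O(O^*O)^{-1}$. Then $ZO^*$ is the orthogonal projector onto the range of $\Sigma_0$, which contains the range of each $V(x_i)$. By (10),
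$$
\sum_iE_iZX_i(1)^\top=2\sum_iE_iV(x_i)O=0 .
$$
So the rows of $Z$ are the blocks of a nonzero kernel vector of $\sum_iE_i\otimes X_i(1)$. □

**Theorem 3.6.** *Let Assumption 2.1 hold. Let $R_*\in[1,\infty]$ be the infimum of the levels that have a certificate. Then*
$$
\varepsilon_n\ge\rho(R_*)^n\quad\text{for all }n\ge1,\qquad\quad\lim_{n\to\infty}\varepsilon_n^{1/n}=\rho(R_*).
$$
*Every level $R>R_*$ has a certificate, and the stationary iteration (7) then converges with factor at most $\rho(R)$ for all admissible tuples.*

*Proof.* Lemmas 3.5 and 3.4 give $\varepsilon_n\ge\rho(R)^n$ for $1<R<R_*$, which proves the first assertion. Lemma 3.2 and $\varepsilon_n\le1$ give $\limsup\varepsilon_n^{1/n}\le\rho(R_*)$. If some $R>R_*$ had no certificate, then $\varepsilon_n\ge\rho(R)^n$ would contradict this limit. □

**Remark 3.7.** The lower bounds also hold for real symmetric matrices, and for methods that treat real and imaginary parts of the data separately. After a fixed unitary change of basis, the matrices $X_i\oplus\overline{X_i}$ are real, and conjugation exchanges the two summands. Take the solution $z\oplus0$, or the real vector $z\oplus\bar z$ if the $E_i$ are real. Everything generated from the data lies in $\mathcal V_n\oplus\overline{\mathcal V_n}$, so the relative error does not decrease.

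## 4 The solution to the optimality systems

### 4.1 Inexact preconditioners

Consider a problem as in Section 2.2 and write $Y=X_0$. We call it the *exact problem*, because its steps solve systems with $Y$. In the *inexact problem*, the preconditioner is a further matrix $C$, and the inequalities
$$
A_{J+1}=Y-\mu C\ge0,\qquad A_{J+2}=LC-Y\ge0
$$
are added. Its quantities carry a tilde. Assumption 2.1 is inherited, since $(2L-\mu)C=Y+A_{J+1}+2A_{J+2}$.

**Theorem 4.1.** *Let the exact problem satisfy Assumption 2.1, and let $\kappa=L/\mu\ge1$.*

1. *One always has $\tilde R_*\ge\sqrt\kappa\,R_*$.*
2. *A certificate of the exact problem at level $R$ with $H=0$ yields a certificate of the inexact problem at level $\tilde R=\sqrt\kappa\,R$. It has $\tilde H=0$ and $\tilde D=(L-\mu R^{-2})D$.*
3. *If $k=1$, then $\tilde R_*=\sqrt\kappa\,R_*$.*

*Proof.* 1. The exact problem has an obstruction $X(s)$ at each level $1<R<R_*$. It also has one at level $R=1$, namely $1-s^2$ times an admissible tuple with $X_0=I$. Multiply all $X_i(s)$ by $L$ and add $C(s)=(\kappa R^2-s^2)I$. For $s=it$,
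$$
Y(s)=L\,\frac{R^2+t^2}{\kappa R^2+t^2}\;C(s),
$$
and the scalar factor lies in $[\mu,L]$. This is an obstruction at level $\sqrt\kappa R$. Now apply Lemma 3.4 and Theorem 3.6.

2. With $\tau=(\tilde R-\tilde R^{-1})/R$, set $\tilde S=\tau S$ and
$$
\begin{aligned}
\tilde D_j&=(1-R^{-2})D_j,&\quad \tilde Q_j&=\tau Q_j-(\kappa-1)\tilde R^{-1}D_j\qquad(j\le J),\\
\tilde D_{J+1}&=R^{-2}D,& \tilde Q_{J+1}&=\tilde R\,\tilde D_{J+1},\\
\tilde D_{J+2}&=D,& \tilde Q_{J+2}&=\tilde R^{-1}\tilde D_{J+2}.
\end{aligned}\tag{11}
$$
In $\sum_j\tilde D_j\otimes A_j$, the terms with $Y$ cancel and $(L-\mu R^{-2})D\otimes C$ remains. Since $\tilde R/R^2=\kappa/\tilde R$,
$$
\tilde Q_{J+1}\otimes A_{J+1}+\tilde Q_{J+2}\otimes A_{J+2}=(\kappa-1)\tilde R^{-1}D\otimes Y .
$$
These are formal identities, and they prove (4).

Condition (6) is clear for $j>J$. For $j\le J$ we have $\tilde\eta_j=\phi(\eta_j)$ with
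$$
\phi(t)=\frac{\tau t-(\kappa-1)/\tilde R}{1-R^{-2}},\qquad \phi(R)=\tilde R,\qquad\phi(R^{-1})=\tilde R^{-1}.
$$
As $\phi$ is affine, $\tilde\eta_j-\tilde aI=(\tilde b/b)(\eta_j-aI)$. This gives (6).

3. For $k=1$, the number $\sigma=aD/(aD+H)$ has modulus at most one. Replacing $(S,Q_j,H)$ by $(\sigma S,\ aD_j+\sigma(Q_j-aD_j),\ 0)$ preserves (4) and (5). So part 2 applies at every level $R>R_*$. □

**Remark 4.2.** For $k=2$, the inequality in part 1 can be strict. Consider
$$
\mathcal A=\begin{bmatrix}M_1&Y\\-Y&M_2\end{bmatrix},\qquad Y\le M_1,M_2\le4Y .
$$
In an obstruction of the exact problem, $M_j(s)=P_j+sP_j'-s^2P_j''$ with $P_j\ge R^2I$, $P_j''\le4I$ and $P_j'$ skew-Hermitian. Then $\operatorname{Re}\mathcal A(1)\ge(R^2-4)I$, so $R\le2$. By Lemma 3.5, $R_*\le2$.

For the inexact problem, let $W=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and
$$
\begin{aligned}
C(s)&=(36-s^2)I,& M_1(s)&=\operatorname{diag}(\tfrac92-4s^2,\ 18-s^2)-\tfrac72sW,\\
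Y(s)&=(\tfrac92-s^2)I+\tfrac12sW,\quad& M_2(s)&=\operatorname{diag}(18-s^2,\ \tfrac92-4s^2)-\tfrac72sW .
\end{aligned}
$$
At $s=it$, the matrices $M_j-Y$ and $4Y-M_j$ have diagonal entries $3t^2$ and $27/2$, and off-diagonal entries of modulus at most $11|t|/2$. They are therefore positive semidefinite. The eigenvalues $\frac92\pm\frac t2+t^2$ of $Y$ lie between $0.12(36+t^2)$ and $1.02(36+t^2)$, so (2) holds with $\kappa=8.5$. Finally, $\mathcal A(1)$ annihilates $(1,0,0,-1)^\top$. Hence $\tilde R_*\ge6>2\sqrt\kappa$.

The CG method in [4] needs eigenvalue bounds in order to be well defined. For our iteration, a wrong guess of $\mu$ affects only the speed.

**Proposition 4.3.** *Let the inequalities of the exact problem and $Y\le LC$ hold. Then (7) with the certificate (11) converges for every choice of $\mu\in(0,L]$.*

*Proof.* The recursion (8) remains valid. Suppose it has an eigenvector $e$ with eigenvalue $1/\zeta$, where $|\zeta|\le1$. Let $\delta$ be given by the first equation of (8). Eliminating $e$ gives
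$$
\sum_j(T_j\otimes A_j)\delta=0,\qquad T_j=\tilde D_j^{1/2}(I+\zeta\tilde\omega_j)^{-1}(I-\zeta\tilde\omega_j)\tilde D_j^{1/2}.
$$
Since $\|\tilde\omega_j\|<1$, we have $\operatorname{Re}T_j>0$. So the sum over $j\le J$ has a positive definite Hermitian part. The other two terms have the Hermitian part
$$
D\otimes\big(hR^{-2}(Y-\mu C)+h'(LC-Y)\big)\qquad\text{with }h,h'\in[\tilde R^{-1},\tilde R].
$$
This is positive semidefinite, because $hR^{-2}(t-\mu)+h'(L-t)\ge0$ at $t=0$ and at $t=L$. Thus $\delta=0$. Then $(I+\zeta\tilde\Omega_j)e_j=0$ gives $e=0$, a contradiction. □

For the vertex patch preconditioner in dimension $d$ with exact subspace solves, $L=2^d+1$ is always valid. Indeed, each element lies in $2^d$ patches, and there is one coarse space.

### 4.2 Final convergence estimates

**Theorem 4.4.** *Consider all matrices that satisfy (2) and the inequalities in (I) or in (II). Let*
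$$
R=(1+\sqrt2)\sqrt\kappa\quad\text{in case (I)},\qquad\quad R=\big(\lambda+\sqrt{1+\lambda^2}\big)\sqrt\kappa\quad\text{in case (II)}.
$$
*Then, for all $n\ge1$,*
$$
\rho(R)^n\le\varepsilon_n\le(1+R)\,\rho(R)^n .
$$
*The upper bound holds for an explicit iteration (7). For real data, it applies $C^{-1}$ to two real vectors per step.*

*Proof.* Let $R_0=R/\sqrt\kappa$, and let $a,b$ refer to $R_0$. For each exact problem, we give an obstruction and a certificate at level $R_0$, with $H=0$ and $D$ a multiple of $I$. The constructions in the proof of Theorem 4.1 lift both to level $R$. Lemmas 3.2 and 3.4 then prove the assertion.

**Case (I).** Here $a=\sqrt2$, $A_1=M$ and $A_2=K$. Take
$$
D_1=D_2=D=1,\qquad S=Q_1=e^{-i\pi/4},\qquad Q_2=e^{i\pi/4}.
$$
Then (4) holds, and (6) holds with equality. An obstruction is
$$
M(s)=\tfrac12(R_0-is)^2,\qquad K(s)=\tfrac12(R_0+is)^2 .
$$
Both functions are nonnegative on $i\mathbb R$, their sum is $R_0^2-s^2$, and
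$$
M(1)+iK(1)=\tfrac{1+i}2\,(R_0^2-2R_0-1)=0 .
$$

**Case (II).** Here $a=\sqrt{1+\lambda^2}$ and $b=\lambda$. Let $A_1=M_1/\lambda$, $A_2=M_2/\lambda$, $A_3=Y-A_1$ and $A_4=Y-A_2$. Take $D_j=I$, $D=2I$ and
$$
Q_1=\frac1a\begin{bmatrix}1+2\lambda^2&\lambda\\ \lambda&1\end{bmatrix},\qquad
Q_2=\frac1a\begin{bmatrix}1&-\lambda\\ -\lambda&1+2\lambda^2\end{bmatrix},
$$
$$
Q_3=Q_4=\frac1a\begin{bmatrix}1&\lambda\\ -\lambda&1\end{bmatrix},\qquad
S=\frac2a\begin{bmatrix}\lambda&1\\ 1&-\lambda\end{bmatrix}.
$$
Both $\sum_jQ_j\otimes A_j$ and $S\mathcal A$ equal
$$
\frac2a\begin{bmatrix}Y+\lambda M_1&\lambda Y-M_2\\ M_1-\lambda Y&Y+\lambda M_2\end{bmatrix},
$$
so (4) holds. The symmetric matrices $Q_1$ and $Q_2$ have trace $2a$ and determinant one, hence eigenvalues $a\pm b$. The matrix $Q_3$ is orthogonal with $\operatorname{Re}Q_3=I/a$. This proves (6).

For the obstruction, let $v_1(s)=(R_0,s)^\top$, $v_2(s)=(s,-R_0)^\top$ and
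$$
Y(s)=(R_0^2-s^2)I,\qquad M_j(s)=\lambda\,v_j(s)\,v_j(-s)^\top .
$$
On $i\mathbb R$ we have $v_j(-s)^\top=v_j(s)^*$ and $\|v_j(s)\|^2=R_0^2-s^2$. Thus $0\le M_j\le\lambda Y$ there. The rank-one matrix $M_1(1)M_2(1)$ has trace $-4\lambda^2R_0^2=-(R_0^2-1)^2$. Hence $Y(1)^2+M_1(1)M_2(1)$ is singular, and so is the block matrix in (II) at $s=1$. □

The solvers in [4] also use a preconditioner for the mass matrix, which our iteration does not need. Even exact mass solves cannot improve the worst case.

**Theorem 4.5.** *In case (I), fix $n\ge1$ and $\ell\ge0$, and let $M,K$ be positive definite. Enlarge $\mathcal V_n$ to the span of all vectors $G_rF_{r-1}G_{r-1}\cdots F_1G_1f$ with $F_i\in\{M,K\}$ and $G_i\in\{C^{-1},M^{-1},K^{-1}\}$. Here at most $n$ of the $G_i$ are $C^{-1}$, and at most $\ell$ are $M^{-1}$ or $K^{-1}$. Then the worst-case relative error is still at least $\rho\big((1+\sqrt2)\sqrt\kappa\big)^n$.*

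*Proof.* For $0<\theta<1$, let $R_\theta=\theta+\sqrt{1+\theta^2}$ and $C(s)=\kappa R_\theta^2-s^2$, and put
$$
M(s)=\tfrac L2(R_\theta^2-s^2-2i\theta R_\theta s),\qquad K(s)=\tfrac L2(R_\theta^2-s^2+2i\theta R_\theta s).
$$
This is an obstruction at level $\sqrt\kappa R_\theta$. We follow the proof of Lemma 3.4 with $\rho=\rho(\sqrt\kappa R_\theta)$.

The functions $\hat M$ and $\hat K$ are positive on $\mathbb T$ and have a simple pole at $0$. Each has exactly one zero in the unit disc, corresponding to $s=R_\theta(\sqrt{1-\theta^2}\mp i\theta)$. Let $B$ be the Blaschke product with these two zeros. Every factor $\hat M^{-1}$ or $\hat K^{-1}$ vanishes at $0$ and so cancels the pole of one factor $F_i$. Hence $\zeta^{n-1}B^\ell v$ is holomorphic on the closed disc for all $v$ in the enlarged space. As before,
$$
\|z-v\|=\|\zeta^{n-1}B^\ell(z-v)\|\ge\rho^n\,|B(\rho)|^\ell\,\|z\| ,
$$
and the passage to finite matrices is unchanged. As $\theta\to1$, the zeros of $B$ approach $\mathbb T$, so $|B(\rho)|\to1$. □

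With $M$ itself as the mass preconditioner, both solvers of [4] belong to this enlarged class. Here $n$ counts their successive applications of $C^{-1}$.

For hp-FEM on isotropic quadrilateral or hexahedral meshes, [4, (23)–(25)] provides a Schwarz preconditioner for which $\mu$ and $L$ in (2) are independent of $h$, $p$ and $\alpha$. Since $\rho(R)\le e^{-2/R}$, Theorem 4.4 has the following consequence.

**Corollary 4.6.** *With this preconditioner and its bounds $\mu,L$, the iteration (7), (11) solves the discrete problem (1) to relative accuracy $\varepsilon$ in the $C$-norm after*
$$
\Big\lceil\frac R2\,\ln\frac{1+R}{\varepsilon}\Big\rceil\ \text{steps},\qquad R=(1+\sqrt2)\sqrt\kappa,
$$
*uniformly in $h$, $p$ and $\alpha$.*

## 5 Comparison with Krylov methods

The iteration (7) multiplies different vectors by $M$ and by $K$. Methods that use only the assembled preconditioned matrix lose a power of $\kappa$. This follows from standard potential theory, cf. [6].

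**Proposition 5.1.** *Consider case (I) with $\kappa\ge2$ and zero initial guess. The worst-case relative error in the $C$-norm after $n$ iterations is at least*

1. *$\big(\frac{\kappa-1}{\kappa+1}\big)^{n/2}$ for MINRES applied to $\begin{bmatrix}M&K\\K&-M\end{bmatrix}$ with the preconditioner $\operatorname{diag}(C,C)$,*
2. *$\exp(-c\,n\,\kappa^{-2/3})$ for every polynomial method in $C^{-1}(M+iK)$, such as GMRES, where $c$ is an absolute constant.*

*Proof.* Let $\Delta\subset\mathbb C\setminus\{0\}$ be a triangle or a union of two real intervals. Let $G$ be the Green function of its exterior with pole at infinity, and let $\nu$ be the harmonic measure at $0$. If $P$ has degree at most $n$ and $P(0)=1$, then $\log|P|-nG$ is subharmonic outside $\Delta$, including at infinity. Hence
$$
-nG(0)\le\int\log|P|\,\mathrm d\nu\le\log\|P\|_{L_2(\nu)} .
$$
By Carathéodory's theorem, $\nu$ can be replaced by a finitely supported probability measure that gives the same norms for these polynomials. We realize it as the spectral measure of the solution, with $C=I$ and diagonal $M,K$.

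For part 1, take $M=K$ and $\Delta=\pm[\mu,L]/\sqrt2$. Then $G(0)=\frac12\ln\frac{\kappa+1}{\kappa-1}$.

For part 2, take $\Delta=\{t+it':\ t,t'\ge\mu/2,\ t+t'\le L\}$. The shape of this triangle is fixed, and its exterior angle at the vertex nearest to $0$ is $3\pi/2$. The distance from that vertex to $0$, divided by the leg length, is $1/(\sqrt2(\kappa-1))$. The Schwarz–Christoffel formula gives $G(0)\le c\,\kappa^{-2/3}$. □

Table 1 evaluates the proved formulas and contains no experimental data. In both methods, a step applies $C^{-1}$ to two real vectors.

| $\kappa$ | 4 | 10 | 25 | 100 |
|---|---|---|---|---|
| iteration (7), optimal | 5.5 | 8.7 | 13.9 | 27.8 |
| MINRES, lower bound | 9.0 | 22.9 | 57.5 | 230 |

Table 1: Asymptotic worst-case number of steps per decimal digit in case (I).

**Remark 5.2.** All optimality statements count steps, that is, successive rounds of preconditioner applications. If single real applications are counted instead, Theorem 4.4 determines the asymptotic cost only within a factor of two. This factor does occur for $\kappa=1$, where the methods of [1, 2] reach the factor $\sqrt2-1$ per real solve in case (I). The exact constant for that cost measure and $\kappa>1$ is not determined here.
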